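\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\title{Private Information Delivery with Spare Servers:\\ Order-Optimal Rates for Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In private information delivery (PID), $N$ servers, each with a memory of $M$ messages, deliver one of $K$ messages to a user who must not learn its index. Vaidya and Rajan allowed coded storage, with every message associated to $L$ servers. They proved that the capacity is $ML/K$ for bi-regular associations when $N=K/M$, and left the case $N>K/M$ open. We treat this case, optimizing over the association. Write $s=K/M$, let $s\ge L\ge2$, and let $K$ be sufficiently large in terms of $s$ and $L$. For every fixed $L$ we show that the inverse capacity has order $s/(N-s+1)+s^{1/L}$. For $N>Ls$ it lies between $s^{1/L}/5$ and $3s^{1/L}$, and it is asymptotic to $s^{1/L}+1-L/s$ as $L\to\infty$, uniformly in $s$. For $L=2$ and $N>2s$, a reduction to a recent theorem of Tian shows that it is asymptotic to $2\sqrt s$ as $s\to\infty$. The earlier scheme has inverse rate $\lceil s\rceil/L$. Our converse bounds hold for all $K$ and cover nonlinear schemes.
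\end{abstract}

\section{Introduction}
Private information delivery (PID) is due to Sun~\cite{Sun}. A group of servers holds a dataset and wants to release one record without disclosing which record it is. Since different records reside at different servers, the pattern of transmissions could identify the record. Some servers must therefore transmit even when they hold no part of it. The \emph{rate} is the message size divided by the total transmission, and the \emph{capacity} is the supremum of the achievable rates. We call the inverse of the rate the \emph{cost}.

In the schemes of~\cite{Sun,VR}, a server that holds no part of the delivered message sends only noise. We use these compulsory transmissions to cancel interference, which lets a few servers keep many messages in a strongly compressed form.

\subsection{Private Information Delivery with Coded Storage~\cite{VR}}
There are $K$ messages and $N$ servers, each with a memory of $M$ messages. For servers that store whole uncoded messages, Sun showed that the capacity lies between $1/\lceil K/M\rceil$ and $M/K$ for every $N\ge\lceil K/M\rceil$. Vaidya and Rajan allowed splitting and coding, with each message available to only $L$ \emph{associated} servers. An association is \emph{bi-regular} if, in addition, every server is associated to $KL/N$ messages. They proved the following.

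\begin{theorem}[{\cite[Theorem 3]{VR}}]\label{VR1}
With a bi-regular association and $N=K/M$, the capacity is $ML/K$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4]{VR}}]\label{VR2}
If $N>K/M$ and $\lceil K/M\rceil$ divides $KL$, a suitable association achieves the rate $\min\{1,L/\lceil K/M\rceil\}$.
\end{theorem}

The scheme of Theorem~\ref{VR2} leaves the extra servers idle. The capacity for $N>K/M$ is left open in~\cite{VR}, and we know of no later progress on it.

\subsection{Contributions}
Suppose that $K/M\ge L\ge2$ and that $K$ is large in terms of $K/M$ and $L$. We determine the capacity for every $N\ge K/M$, up to a factor depending only on $L$. For $N>LK/M$ the capacity is $(M/K)^{1/L}$ up to absolute constants. In that range our bounds are asymptotically exact as $L\to\infty$, and also for $L=2$ as $K/M\to\infty$. We also remove bi-regularity from the converse of Theorem~\ref{VR1}, for every $K$.

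\subsection{A motivating example}
\begin{example}\label{ex}
Let $K=22$, $M=2$, $L=2$ and $N=13$. Theorem~\ref{VR2} gives the rate $2/11$. Name the messages $W_{b,m}$, with $b\in\{1,2\}$ and $m\in\{1,\dots,11\}$. Each has $\binom{11}{3}=165$ bits $W_{b,m}(P)$, indexed by the $3$-subsets $P$ of $\{1,\dots,11\}$. Server $m\le11$ stores $W_{1,m}$ and $W_{2,m}$. For each $4$-subset $Q$, server $11+b$ stores the parity
\[
\sum_{m\in Q}W_{b,m}(Q\setminus\{m\}).
\]
Every server stores $330$ bits, and every message affects two servers.

To deliver the bit $W_{b,m}(P)$, five servers send one bit each: the three in $P$, and servers $12$ and $13$. If $m\in P$, server $m$ contributes the desired bit. Otherwise put $Q=P\cup\{m\}$. Then server $11+b$ contributes the parity of $Q$, and each $m'\in P$ contributes $W_{b,m'}(Q\setminus\{m'\})$. All other contributions are zero. The five contributions are masked with fresh random bits of sum zero, and the user adds the received bits. The whole transmission is uniform whatever $(b,m)$ is, so the scheme is private. Its rate is $1/5>2/11$.
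\end{example}

\subsubsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $X_S=(X_i)_{i\in S}$. The complement of a set $S$ of servers or of messages is $S^c$. Entropies are in $q$-ary units.

\section{Problem Setup}
We use the model of~\cite{VR}. The messages $W_1,\dots,W_K$ are independent and uniform on $\Fq^F$. Message $k$ is associated to a set $\cN_k\subseteq[N]$ of $L$ servers, and $\cK_n=\{k:n\in\cN_k\}$. Server $n$ stores an arbitrary function $Z_n$ of $W_{\cK_n}$ with
\[
H(Z_n)\le MF,
\]
where $M$ is a positive rational. It also holds a component $U_n$ of a finite random vector $\mathbf U$ that is independent of the messages. As in~\cite{VR}, this randomness is not counted as storage.

The index $D$ is uniform on $[K]$ and independent of the messages and $\mathbf U$. When $D=k$, server $n$ sends a function $A_n^k$ of $(Z_n,U_n)$. Correctness and privacy mean that
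\begin{equation}\label{req}
H(W_D\mid A^D_{[N]})=0,\qquad I(D;A^D_{[N]})=0.
\end{equation}
Put $t_n=H(A_n^D)/F$. The cost is $\Delta=\sum_nt_n$ and the rate is $1/\Delta$. The capacity $C_{CS}$ is the supremum of the rate over associations, schemes, $q$ and $F$.

In~\cite{VR} a message has exactly $L$ symbols. This is no restriction when the field is free: repeat a scheme so that $L$ divides $F$, and read a message as $L$ symbols of $\mathbb F_{q^{F/L}}$.

\subsection*{Restrictions on PID Parameters}
Put
\[
s=K/M,\qquad r=N-s .
\]
Thus $s$ servers' worth of memory is needed to hold the data, and $r$ measures the spare servers. If $s\le L\le N$, splitting all messages over the same $L$ servers gives rate $1$. Our theorems therefore assume $N\ge s\ge L\ge2$. We also put
\[
\gamma_1=1,\qquad \gamma_L=\frac{L}{(L-1)^{1-1/L}}\quad(L\ge2).
\]
Since $\log_2\gamma_L$ is the binary entropy of $1/L$, we have $\gamma_L\le\min\{2,(eL)^{1/L}\}$.

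\section{Main Results}
In both theorems $K_0(s,L)$ is a threshold that depends only on $s$ and $L$.

\begin{theorem}\label{main}
Let $s\ge L\ge2$, $N>Ls$ and $K\ge K_0(s,L)$.
\begin{enumerate}
\item[(a)] We have
\[
\tfrac15\,s^{1/L}\le\frac1{C_{CS}}\le1+\gamma_Ls^{1/L}\le3s^{1/L}.
\]
\item[(b)] With an absolute implied constant,
\[
\frac1{C_{CS}}=\Big(1+O\Big(\frac{\log L}{\sqrt L}\Big)\Big)\Big(s^{1/L}+1-\frac Ls\Big).
\]
\item[(c)] For fixed $L$ and $s\to\infty$, we have $1/C_{CS}\ge(L^{-1/L}-o(1))\,\gamma_Ls^{1/L}$. So the upper bound in (a) is asymptotically within the factor $L^{1/L}<1.45$ of the optimum.
\item[(d)] For $L=2$ and $s\to\infty$, we have $1/C_{CS}=(2+o(1))\sqrt s$.
\end{enumerate}
All the lower bounds on $1/C_{CS}$ hold uniformly for every $K$ and every $N\ge s$.
\end{theorem}

The next theorem covers every number of servers.

\begin{theorem}\label{spare}
Let $N\ge s\ge L\ge2$ and $r=N-s$. For every $K$,
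\begin{equation}\label{sparelow}
\frac1{C_{CS}}\ge\max\Big\{\frac{s}{L(4r+1)},\ \frac{s^{1/L}}5\Big\}.
\end{equation}
For $K\ge K_0(s,L)$,
\begin{equation}\label{spareup}
\frac1{C_{CS}}\le\frac{4Ls}{r+1}+6s^{1/L}.
\end{equation}
Hence, for $K\ge K_0(s,L)$ and up to factors depending only on $L$,
\[
C_{CS}\asymp\min\Big\{(r+1)\frac MK,\ \Big(\frac MK\Big)^{1/L}\Big\}.
\]
\end{theorem}

The upper bounds on the cost are proved in Section~\ref{scheme} and the lower bounds in Section~\ref{converse}. Only the lower bound in Theorem~\ref{main}(d) relies on an outside theorem, that of Tian~\cite{Tian}.

\textbf{Remark:} Some lower bound on $K$ is necessary. At the end of Section~\ref{converse} we show that $1/C_{CS}\ge s/(10M)$ when $L=2$ and $M\ge1$. In that case a cost of order $\sqrt s$ requires $K=\Omega(s^{3/2})$.

\section{Comparison with Previous Work}
At $r=0$, inequality~\eqref{sparelow} says that $C_{CS}\le ML/K$. So the rate in Theorem~\ref{VR1} is optimal among all associations.

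For $r>0$, Theorem~\ref{VR2} has cost at least $s/L$, however large $N$ is. For fixed $L$ and large $K$, Theorem~\ref{spare} improves this by a factor of order $\min\{r+1,s^{1-1/L}\}$, and shows that no larger order is possible. The table gives some costs for $N>Ls$ and large $K$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$L$ & $s$ & Uncoded~\cite{Sun} & Coded~\cite{VR} & Theorem~\ref{main}(a)\\ \hline
$2$ & $400$ & $400$ & $200$ & $\le41$\\
$3$ & $1000$ & $1000$ & $1000/3$ & $<20$\\
$10$ & $1024$ & $1024$ & $102.4$ & $<3.8$\\ \hline
\end{tabular}
\end{center}
The price is a very large message length, whereas~\cite{VR} needs only $L$ symbols from a small field. We do not determine the leading constant for fixed $L\ge3$, the dependence on $L$ when there are few spare servers, or the capacity for small $K$.

Several ingredients come from earlier work. The masking and the inequality~\eqref{cover} below are from~\cite{Sun,VR}. The parities in Example~\ref{ex} are the multicast messages of coded caching~\cite{MN}, and labelling by subsets is used in multi-access caching~\cite{MKR}. Adding parity checks that differ in one evaluation point is the repair method of Ye and Barg~\cite{YB}, and the case $a=1$ of Lemma~\ref{sketch} is essentially their code. For larger $a$ we combine it with divided differences of the kind used in Hakopian interpolation~\cite{Hak}. Lemma~\ref{order} combines the cut-set argument for regenerating codes~\cite{Dim} with averaging over a random order, as in~\cite{Lub}.

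\section{Achievable Scheme}\label{scheme}
We group the messages into batches. The messages of a batch are labelled by the $a$-subsets $E$ of $[\nu]$. \emph{Helper} $m\in[\nu]$ knows the messages whose label contains $m$. One further server stores a short linear \emph{sketch} of the whole batch. Each message thus affects $a$ helpers and one sketch.

\subsection{Example}
Let $a=2$. Take one symbol $w_{mm'}$ from each of the $\binom\nu2$ messages, and fix constants $\alpha_m,\omega_m\in\Fq$. The sketch keeps just three symbols:
\[
\sigma_0=\sum w_{mm'},\qquad \sigma_1=\sum(\omega_m+\omega_{m'})w_{mm'},\qquad \sigma_2=\sum(\alpha_m+\alpha_{m'})w_{mm'}.
\]
Suppose that $w_{12}$ is wanted, and that the numbers $\mu_m=\omega_m-f_0-f_1\alpha_m$ satisfy $\mu_1=\mu_2=\zeta$, with $\mu_3,\dots,\mu_\nu$ distinct. From the sketch we can compute
\[
\binom{\sigma_0}{\sigma_1-f_1\sigma_2-(2f_0+\zeta)\sigma_0}=\sum w_{mm'}\binom{1}{\mu_m+\mu_{m'}-\zeta}.
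\]
The symbol $w_{12}$ appears along $(1,\zeta)$. For $m\ge3$, both $w_{1m}$ and $w_{2m}$ appear along $(1,\mu_m)$. Every other $w_{mm'}$ can be split between $(1,\mu_m)$ and $(1,\mu_{m'})$. So the interference is a sum of vectors along the directions $(1,\mu_m)$, and helper $m$ knows the $m$th of them.

Now add two such equations with the same $\mu_3,\dots,\mu_\nu$ and different values of $\zeta$. One symbol from each helper still cancels the interference, and two desired symbols are recovered. Below we arrange such groupings for all labels at once, with a decoder that does not depend on the label.

\subsection{General Description}
A \emph{code} consists of linear storage maps, of vectors $Y_n^k\in\Fq^{\ell_n}$ that are linear in $Z_n$, and of matrices $G_n$ such that
\begin{equation}\label{code}
W_k=\sum_nG_nY_n^k\qquad\text{for all }k.
\end{equation}
Neither $\ell_n$ nor $G_n$ may depend on $k$. The cost of the code is $\sum_n\ell_n/F$. We will see that every code gives a PID scheme of the same cost. Our codes are built from the following lemma.

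\begin{lemma}\label{sketch}
Let $\nu\ge a\ge1$ and $d\ge1$ be integers, and let $\epsilon>0$. For every sufficiently large prime $q$ there is a multiple $F$ of $d$ with the following property. A batch of messages $W_E\in\Fq^F$, indexed by the $a$-subsets $E$ of $[\nu]$, has a linear sketch $\Sigma$ of at most $(1+\epsilon)\binom{a+d-1}{a}F$ symbols such that
\begin{equation}\label{sk}
W_E=X_E\Sigma+\sum_{m=1}^{\nu}G_mY_{E,m}\qquad\text{for all }E.
\end{equation}
Here $X_E$ and $G_m$ are matrices, $G_m$ does not depend on $E$, and $Y_{E,m}\in\Fq^{F/d}$ is linear in $(W_{E'})_{E'\ni m}$.
\end{lemma}

We first construct the sketch. Fix distinct $\alpha_1,\dots,\alpha_\nu\in\Fq$ and distinct $\zeta_1,\dots,\zeta_d\in\Fq$.

\emph{One symbol per message.} Fix $\omega\in\Fq^\nu$ and let $w=(w_E)$ be a list of scalars. For a polynomial $f$ of degree less than $a$, put $\mu_m=\omega_m-f(\alpha_m)$ and expand in powers of $1/y$:
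\[
\Psi_f(y)=\sum_E\frac{w_E}{\prod_{m\in E}(y-\mu_m)}=\sum_{j\ge0}\psi_j(f)\,y^{-a-j}.
\]
When $f(0)=0$, this expansion expresses $\psi_j(f)$ as a polynomial of total degree at most $j$ in the other $a-1$ coefficients of $f$. The coefficients of that polynomial are linear forms in $w$. Let $\sigma_\omega(w)$ list these forms for $0\le j<d$. Its length is
\[
\sum_{j<d}\binom{a-1+j}{a-1}=\binom{a+d-1}{a}.
\]
For general $f$ we have $\Psi_f(y)=\Psi_{f-f(0)}(y+f(0))$, and the expansion of $(y+f(0))^{-a-j}$ contains only powers $y^{-a-j'}$ with $j'\ge j$. Hence, for every $f$, the values $\psi_0(f),\dots,\psi_{d-1}(f)$ are linear functions of $\sigma_\omega(w)$.

\emph{Whole messages.} Let $\Lambda\subseteq\Fq^\nu$ be the set of vectors with distinct entries, and put $F=d|\Lambda|$. Index the symbols of a message as $W_E(\lambda,i)$, with $\lambda\in\Lambda$ and $i\in[d]$. Let $f_{E,\lambda}$ be the polynomial of degree less than $a$ whose coefficient list is $(\lambda_m)_{m\in E}$. Define
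\[
\omega(E,\lambda,i)_m=
\begin{cases}
f_{E,\lambda}(\alpha_m)+\zeta_i,&m\in E,\\
f_{E,\lambda}(\alpha_m)+\lambda_m,&m\notin E.
\end{cases}
\]
For fixed $E$ and $i$ this map is injective in $\lambda$. Indeed, the entries in $E$ determine $f_{E,\lambda}$ by interpolation, and the other entries then determine the rest of $\lambda$.

Call each pair $(\omega,i)\in\Fq^\nu\times[d]$ a \emph{slot}. In this slot put $w_E=W_E(\lambda,i)$ if $\omega=\omega(E,\lambda,i)$ for some $\lambda\in\Lambda$, and $w_E=0$ otherwise. The sketch $\Sigma$ consists of the vectors $\sigma_\omega(w)$ of all $dq^\nu$ slots. Since $|\Lambda|/q^\nu\to1$ as $q\to\infty$, it has the required length.

\subsection*{Proof of Correctness}
\begin{proof}[Proof of Lemma~\ref{sketch}]
It remains to prove~\eqref{sk}. Fix $E$, $\lambda$ and $i$. Work in the slot $(\omega(E,\lambda,i),i)$ with $f=f_{E,\lambda}$. Then $\mu_m=\zeta_i$ for $m\in E$ and $\mu_m=\lambda_m$ for $m\notin E$. In $(y-\zeta_i)^{a-1}\Psi_f(y)$, the term of a label $E'\ne E$ is
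\[
w_{E'}\,\frac{(y-\zeta_i)^{|E'\setminus E|-1}}{\prod_{m\in E'\setminus E}(y-\lambda_m)}.
\]
This is a proper fraction whose denominator has distinct roots. It is therefore a linear combination of the $1/(y-\lambda_m)$ with $m\in E'\setminus E$. Consequently
\[
(y-\zeta_i)^{a-1}\Psi_f(y)=\frac{W_E(\lambda,i)}{y-\zeta_i}+\sum_{m\notin E}\frac{v_m(\lambda,i)}{y-\lambda_m},
\]
where $v_m(\lambda,i)$ is linear in the messages whose label contains $m$.

For $j<d$, the coefficient of $y^{-1-j}$ on the left is a combination of $\psi_0(f),\dots,\psi_j(f)$, so it is linear in $\Sigma$. Let $S_j(\lambda)$ be the sum of these coefficients over $i\in[d]$. Put $Y_{E,m}(\lambda)=\sum_iv_m(\lambda,i)$ for $m\notin E$, and $Y_{E,m}(\lambda)=0$ for $m\in E$. Comparing coefficients gives
\[
\sum_{i=1}^d\zeta_i^{\,j}\,W_E(\lambda,i)=S_j(\lambda)-\sum_{m=1}^\nu\lambda_m^{\,j}\,Y_{E,m}(\lambda),\qquad 0\le j<d.
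\]
Inverting the Vandermonde matrix $(\zeta_i^{\,j})$ for each $\lambda$ yields~\eqref{sk}. The vector $Y_{E,m}$ has $|\Lambda|=F/d$ entries, and the coefficients multiplying them do not involve $E$.
\end{proof}

\subsection*{Proof of Privacy}
\begin{lemma}\label{mask}
Every code gives a PID scheme with the same storage, association and cost.
\end{lemma}
\begin{proof}
Let $G=[G_1\ \cdots\ G_N]$, which is surjective by~\eqref{code}. Take $\mathbf U=(U_1,\dots,U_N)$ uniform on $\ker G$, and let $A_n^k=Y_n^k+U_n$. The user computes $GA^k_{[N]}=W_k$. Given the messages, $A^k_{[N]}$ is uniform on $\{x:Gx=W_k\}$. Since $W_k$ is uniform, $A^k_{[N]}$ is uniform on the whole space for every $k$. This gives~\eqref{req} and $H(A_n^D)=\ell_n$.
\end{proof}

\subsection{Achieved Rates}
Call $(s,L,N,\Delta)$ \emph{attainable} if, for all sufficiently large $K$ and then all sufficiently large primes $q$, there is a code with $M=K/s$, at most $N$ servers, at most $L$ servers per message, and cost at most $\Delta$. Unused servers and unused associations can be added freely.

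\begin{lemma}\label{basic}
For $L\ge1$ and $s\ge2$, the tuple $(s,L,\lfloor Ls\rfloor+1,1+\gamma_Ls^{1/L})$ is attainable.
\end{lemma}
\begin{proof}
For $L=1$, spread whole messages evenly over $\lfloor s\rfloor+1$ servers. They fit when $K$ is large. The holder of $W_k$ outputs it, the others output $F$ zeros, and the decoder adds.

Let $L\ge2$. Put $a=L-1$, $x=(s/a^a)^{1/L}$ and $h=\lceil x\rceil$. Then $h+ax<1+Lx=1+\gamma_Ls^{1/L}$. Choose a rational $\beta>ax$ with $h+\beta\le1+Lx$, and note that $h\beta^a>a^ax^L=s$. Put $N_1=\lfloor as\rfloor+1$. Let $d\to\infty$ through values for which $\nu=\beta d$ is a multiple of $N_1$. Since $\binom\nu a/\binom{a+d-1}{a}\to\beta^a$, we can fix $d$ and $\epsilon>0$ with
\begin{equation}\label{fit}
\frac{(1+\epsilon)\binom{a+d-1}{a}}{h\binom\nu a}<\frac1s .
\end{equation}

Pad with zero messages up to the next multiple $K'$ of $h\binom\nu a$, and form batches of $\binom\nu a$ messages. Divide their sketches equally among $h$ servers. Divide the helper roles $m\in[\nu]$ equally among $N_1$ other servers. Each of the latter stores the messages whose label contains one of its roles, and there are at most $aK'/N_1$ of these. Since $K'/K\to1$ and $a/N_1<1/s$, and by~\eqref{fit}, all memory constraints hold for large $K$. Each message affects at most $a+1=L$ servers. Also $h\le\lceil\sqrt s\,\rceil\le s$, so $N_1+h\le\lfloor Ls\rfloor+1$.

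To deliver the message labelled $E$ in some batch, the server holding that batch's sketch outputs $X_E\Sigma$. The other sketch servers output $F$ zeros, and role $m$ outputs $Y_{E,m}$. The decoder adds the $h$ sketch outputs to $\sum_mG_mY_{E,m}$. By~\eqref{sk} this is a code, and its cost is $h+\nu/d=h+\beta$.
\end{proof}

\begin{lemma}\label{combine}
\begin{enumerate}
\item[(i)] Let $0\le c<\min\{s,L\}$ be an integer. If $(s-c,L-c,N,\Delta)$ is attainable, then so is $(s,L,N+c,\,c/s+(1-c/s)\Delta)$.
\item[(ii)] Let $d$ be a positive integer and $\nu=\lfloor s\rfloor+1$. If $(d,L-1,N,\Delta)$ is attainable, then so is $(s,L,N+\nu,\,\Delta+\nu/d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each of $c$ new servers stores its own $1/s$ fraction of every message, and outputs that fraction of $W_k$. Apply the given code to the remaining fraction $1-c/s$, repeating it as needed to make all lengths integral. This takes memory $(1-c/s)K/(s-c)=K/s$.

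(ii) Apply Lemma~\ref{sketch} with $a=1$ and $(1+\epsilon)s<\nu$. Let $F_0$ be its message length and $F'\le(1+\epsilon)dF_0$ its sketch length. After padding, form $K_1=\lceil K/\nu\rceil$ batches of $\nu$ messages. Take the given \emph{inner} code for $K_1$ messages, and let $F_1$ be its message length.

Make each message an $F_0\times F_1$ array. Sketching batch $b$ column by column gives an $F'\times F_1$ array $\Sigma_b$. For each row index, store the corresponding rows of $\Sigma_1,\dots,\Sigma_{K_1}$ with the inner code. An inner server then stores at most $F'K_1F_1/d\le(1+\epsilon)K_1F_0F_1$ symbols. New server $m\in[\nu]$ stores message $m$ of each batch. For large $K$ we have $(1+\epsilon)K_1\le K/s$, so the memory constraints hold. A message affects one new server and at most $L-1$ inner servers.

To deliver message $m$ of batch $b$, each inner server computes its outputs for index $b$ in all $F'$ rows, stacks them, and sends this array multiplied on the left by $X_{\{m\}}$. By linearity, the inner decoder applied to each of the $F_0$ resulting rows gives $X_{\{m\}}\Sigma_b$. This costs at most $\Delta$. The new servers supply the other terms of~\eqref{sk} at cost $\nu/d$. The decoder depends on neither $b$ nor $m$.
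\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
Since $N\ge\lfloor Ls\rfloor+1$, Lemmas~\ref{mask} and~\ref{basic} give (a). They also give (d), because $\gamma_2=2$.

For (b), put $\Phi=s^{1/L}+1-L/s\ge1$. If $s>L^2$, then $L/s<1/L$, and (a) gives
\[
1/C_{CS}\le1+(eL)^{1/L}s^{1/L}=(1+O(L^{-1}\log L))\Phi .
\]
If $s\le L^2$, put $\ell=\lceil\sqrt L\,\rceil$ and $c=L-\ell$, so that $s-c\ge\ell\ge2$. Lemmas~\ref{basic} and~\ref{combine}(i) give a code on $\lfloor\ell(s-c)\rfloor+1+c\le N$ servers. Its cost is at most
\[
1+\Big(1-\frac cs\Big)\gamma_\ell s^{1/\ell}\le1+\Big(1-\frac Ls+\frac\ell L\Big)(eL^3)^{1/\sqrt L}\le\Phi+O\Big(\frac{\log L}{\sqrt L}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{spareup}]
Put $z=\min\{r/L,\,s^{1-1/L}\}$. Suppose first that $z\ge2$, and let $d=\lfloor z\rfloor\ge2z/3$. Lemmas~\ref{basic} and~\ref{combine}(ii) give a code on $(L-1)d+\lfloor s\rfloor+2\le s+Ld\le N$ servers. Since $\lfloor s\rfloor+1\le3s/2$, its cost is at most
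\[
\frac{9s}{4z}+3d^{1/(L-1)}\le\frac94\Big(\frac{Ls}r+s^{1/L}\Big)+3s^{1/L}.
\]
As $r\ge2L\ge4$, this gives~\eqref{spareup}. Only finitely many $d$ occur for given $s$ and $L$, so the threshold on $K$ does not depend on $N$.

If $z<2$, take $F=\lceil s\rceil\le K$. Concatenate the messages and cut the string into $\lceil s\rceil$ runs of $K$ symbols, one for each of $\lceil s\rceil$ servers. A message meets at most two runs. Each server outputs its part of $W_k$ with zeros in the other positions, and the decoder adds. The cost is $\lceil s\rceil\le3s/2$. Now either $r+1<5L/2$ or $s<2s^{1/L}$, and~\eqref{spareup} follows in both cases.
\end{proof}

\section{Proof of Order Optimality of Rate}\label{converse}
Fix any PID scheme, and write $t(P)=\sum_{n\in P}t_n$. By privacy, $A^k_{[N]}$ has the same distribution for all $k$. Hence $H(A_n^k)=t_nF$ for all $k$.

\begin{lemma}\label{cut}
For every $k\in[K]$ and $P\subseteq[N]$, we have $H(W_k\mid Z_{P^c})\le t(P)F$.
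\end{lemma}
\begin{proof}
Conditioning also on $\mathbf U$ does not change the left side. Given $Z_{P^c}$ and $\mathbf U$, the answers $A^k_{P^c}$ are known, so $A_P^k$ determines $W_k$.
\end{proof}

For $P=\cN_k$, the storage $Z_{P^c}$ is independent of $W_k$. Thus
\begin{equation}\label{cover}
t(\cN_k)\ge1\qquad\text{for all }k.
\end{equation}
For $P=\cN_1^c$ we have $t(P)\le\Delta-1$. Therefore $KF\le H(Z_{\cN_1})+\sum_kH(W_k\mid Z_{\cN_1})\le LMF+K(\Delta-1)F$, that is,
\begin{equation}\label{two}
\Delta\ge2-L/s .
\end{equation}

The next lemma limits the number of messages that can rely on a small set of servers.

\begin{lemma}\label{order}
Let $B\subseteq[N]$, $S\subseteq[K]$ and $0\le\delta<1$, and let $a\ge0$ be an integer. Suppose that every $k\in S$ satisfies $|\cN_k\setminus B|\le a$ and $t(\cN_k\setminus B)\le\delta$. Let $b$ be the number of servers in $B$ associated to some message of $S$, and put $\tau=\max\{1,t(B^c)\}$. Then
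\[
(1-\delta)^{a+1}|S|\le(a+1)\,\tau^a\,bM .
\]
\end{lemma}
\begin{proof}
Give the servers $n\notin B$ independent labels $u_n$, uniform on $(0,1)$. For $k\in S$, let $u(k)$ be the largest label in $\cN_k\setminus B$, or $0$ if that set is empty. Put $P_k=\{n\notin B:u_n\le u(k)\}$.

Fix the labels and list $S$ in decreasing order of $u(k)$, breaking ties arbitrarily. Let $V_k$ consist of $W_{S^c}$ and the messages listed before $k$. If $n\notin B\cup P_k$, every $k'\in S$ associated to $n$ has $u(k')\ge u_n>u(k)$. So $Z_n$ is a function of $V_k$, and Lemma~\ref{cut} gives $H(W_k\mid Z_B,V_k)\le t(P_k)F$. By the chain rule,
\[
bMF\ge I(W_S;Z_B\mid W_{S^c})=\sum_{k\in S}I(W_k;Z_B\mid V_k)\ge F\sum_{k\in S}(1-t(P_k))_+ .
\]

Now average over the labels. Given the labels in $\cN_k\setminus B$, the mean of $t(P_k)$ is at most $\delta+\tau u(k)$. Also $\Pr\{u(k)<x\}\ge x^a$ for $0<x\le1$. By Jensen's inequality,
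\[
\mathbb E(1-t(P_k))_+\ge\mathbb E(1-\delta-\tau u(k))_+=\int_0^{1-\delta}\Pr\{\tau u(k)<y\}\,dy\ge\frac{(1-\delta)^{a+1}}{(a+1)\tau^a}.
\]
Summing over $k\in S$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}(a)--(c)]
(a) Let $\theta=1/(L^2-1)\le1/L$ and $B=\{n:t_n\ge\theta\}$. By~\eqref{cover}, every message has a server in $B$. Apply Lemma~\ref{order} with $S=[K]$, $a=L-1$ and $\delta=(L-1)\theta=1/(L+1)$. Here $b\le\Delta/\theta$ and $(1-\delta)^L\ge1/e$, so
\begin{equation}\label{power}
s\le eL^3\,\Delta\,\tau^{L-1}.
\end{equation}
Since $\tau\le\Delta$ and $eL^3\le5^L$ for $L\ge2$, we get $\Delta\ge s^{1/L}/5$.

(b) We may assume that $L$ exceeds a large absolute constant. If $s\le e^{\sqrt L}$, then $s^{1/L}=1+O(1/\sqrt L)$ and~\eqref{two} suffices. Let $s>e^{\sqrt L}$. We may assume $\Delta\le2s^{1/L}$, since otherwise there is nothing to prove. Then~\eqref{power} gives
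\[
\tau\ge(2eL^3)^{-1/(L-1)}s^{1/L}=(1-O(L^{-1}\log L))\,s^{1/L}.
\]
This exceeds $1$ because $s^{1/L}>e^{1/\sqrt L}$, so $\tau=t(B^c)$. Also $t(B)\ge1-\delta$ by~\eqref{cover}. Adding the two bounds gives $\Delta\ge(1-O(L^{-1}\log L))(1+s^{1/L})$.

(c) Again assume $\Delta\le2s^{1/L}$. Now fix any $\delta\in(0,1)$ and let $B=\{n:t_n\ge\delta/L\}$. Then $t(\cN_k\setminus B)\le\delta$ for all $k$, so every message has a server in $B$. Let $S$ be the set of messages with exactly one server in $B$. Lemma~\ref{order}, applied to $S^c$ with $a=L-2$ and $b\le L\Delta/\delta$, gives $|S^c|=O_{L,\delta}(M\Delta^{L-1})=o(K)$. Hence
\begin{equation}\label{most}
|S|/M=(1-o(1))s .
\end{equation}
By~\eqref{cover}, a server of $B$ associated to a message of $S$ has $t_n\ge1-\delta$. The number $b$ of such servers therefore satisfies
\begin{equation}\label{few}
b\le t(B)/(1-\delta).
\end{equation}
Apply Lemma~\ref{order} to $S$ with $a=L-1$. Since $\tau+t(B)\le\Delta+1$, the AM--GM inequality gives
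\[
(1-o(1))(1-\delta)^{L+1}\frac sL\le\tau^{L-1}t(B)\le\Big(\frac{\Delta+1}{\gamma_L}\Big)^L .
\]
Let $s\to\infty$ and then $\delta\to0$.
\end{proof}

For part (d) we use exact-repair regenerating codes with parameters $(\nu,\nu-1,\nu-1)$. Such a code stores a file of size $\mathsf B$ on $\nu$ nodes of size $\alpha$. Any $\nu-1$ nodes determine the file, and each node can be rebuilt from messages of size $\beta$ sent by the other nodes. Sizes are logarithms of alphabet sizes. The following theorem was proved earlier for linear codes by Prakash and Krishnan~\cite{PK}.

\begin{theorem}[Tian~\cite{Tian}]\label{tian}
For every $\nu\ge2$ and every such code, linear or not, the pair $(\alpha/\mathsf B,\beta/\mathsf B)$ is coordinatewise at least some convex combination of the layered-code points
\[
\Big(\frac{j}{\nu(j-1)},\ \frac{j}{\nu(\nu-1)}\Big),\qquad 2\le j\le\nu .
\]
\end{theorem}

\begin{lemma}\label{regen}
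Let $X_1,\dots,X_\nu$ be finite random variables. For $i\ne j$ let $Q_{ij}$ be a function of $X_i$, and suppose that each $X_j$ is a function of $(Q_{ij})_{i\ne j}$. Then, for every integer $g\ge1$,
\[
g(g+1)H(X_{[\nu]})\le g(g-1)\sum_jH(X_j)+\sum_{i\ne j}H(Q_{ij}).
\]
\end{lemma}
\begin{proof}
We may assume $\nu\ge2$ and $H(X_{[\nu]})>0$. Theorem~\ref{tian} implies
\begin{equation}\label{layer}
g(g+1)\mathsf B\le g(g-1)\nu\alpha+\nu(\nu-1)\beta,
\end{equation}
because at the $j$th point this inequality reduces to $(j-g)(j-g-1)\ge0$.

Consider the length-$\ell$ sequences of values of $X_{[\nu]}$ that have a fixed type. Choose the type to be supported on the support of $X_{[\nu]}$ and to tend to its distribution as $\ell\to\infty$. Regard such a sequence as the file, its $j$th component as node $j$, and the sequence of values of $Q_{ij}$ as the repair message from $i$ to $j$. Their sizes are $\ell H(X_{[\nu]})$, $\ell H(X_j)$ and $\ell H(Q_{ij})$, up to $o(\ell)$. Repair is exact, so any $\nu-1$ nodes determine the file.

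Take $\nu!$ independent copies of this code, one for each permutation of the nodes. The combined code has equal node sizes and equal repair sizes. Apply~\eqref{layer}, divide by $\ell\,\nu!$, and let $\ell\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}(d)]
Let $L=2$, and keep the assumption on $\Delta$ and the notation $\delta,B,S$ from part (c). Fix a server $v\in B$ that is associated to $K_v>0$ messages of $S$. For $j\notin B$, let $X_j$ consist of those among them whose other server is $j$, and let $\kappa_j$ be their number. Let $V$ consist of $\mathbf U$ and all remaining messages.

For $i,j\notin B$, let $Q_{ij}$ list the answers $A_i^k$ for the messages $k$ in $X_j$. Then $Q_{ij}$ is a function of $(X_i,V)$, and $H(Q_{ij})\le\kappa_jt_iF$. Put $J=(V,(Q_{jj})_{j\notin B})$. Given $J$, the $X_j$ are independent, and
\[
\Gamma:=\sum_jH(X_j\mid J)\ge\sum_j\kappa_j(1-t_j)F\ge(1-\delta)K_vF .
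\]

Given $(J,Z_v)$, all answers of servers in $B$ are known, and so is $Q_{jj}$. Thus $X_j$ is then a function of $(Q_{ij})_{i\ne j}$. Apply Lemma~\ref{regen} conditionally on each value of $(J,Z_v)$, and average. Since $H(X_{B^c}\mid J,Z_v)\ge\Gamma-MF$, we obtain
\[
g(g+1)(\Gamma-MF)\le g(g-1)\Gamma+K_v\,t(B^c)F .
\]
Hence $2g(1-\delta)K_v\le g(g+1)M+K_v\,t(B^c)$. Summing over $v$ and using~\eqref{few} gives
\[
2g(1-\delta)\le\frac{g(g+1)M}{(1-\delta)|S|}\,t(B)+t(B^c).
\]
Take the largest $g$ with $g(g+1)\le(1-\delta)|S|/M$. The right side is then at most $\Delta$. By~\eqref{most}, $\Delta\ge(2-o(1))(1-\delta)^{3/2}\sqrt s$. Let $s\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of~\eqref{sparelow}]
The second term was proved in Theorem~\ref{main}(a). For the first, put $m=\lfloor2r\rfloor+1$. If $m>N$, then $2r\ge s$, and the bound follows from $\Delta\ge1$. So let $m\le N$.

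For a set $P$ of $m$ servers, put $\kappa(P)=\sum_{n\in P}|\cK_n|$. The storage $Z_P$ is a function of at most $\kappa(P)$ messages. By Lemma~\ref{cut},
\[
KF=H(Z_{[N]})=H(Z_{P^c})+H(Z_P\mid Z_{P^c})\le(N-m)MF+\kappa(P)\,t(P)F .
\]
That is, $(m-r)M\le\kappa(P)t(P)$. The average of $\kappa(P)/(KL)+t(P)/\Delta$ over all such $P$ is $2m/N$. By AM--GM, some $P$ has $\kappa(P)t(P)\le KL\Delta\,m^2/N^2$. Since $N\ge s$,
\[
\Delta\ge\frac sL\cdot\frac{m-r}{m^2}.
\]
Write $m=2r+x$ with $0<x\le1$. Then $(m-r)(4r+1)=4r^2+4rx+r+x\ge m^2$, which completes the proof.
\end{proof}

\textbf{Remark:} We finally prove that $\Delta\ge s/(10M)$ when $L=2$ and $M\ge1$. Let $B=\{n:t_n\ge1/(6M)\}$. By Lemma~\ref{order} with $a=\delta=0$, at most $|B|M\le6M^2\Delta$ messages have both servers in $B$. Each other message has one server outside $B$ and, by~\eqref{cover}, one server $v$ with $t_v>5/6$. There are at most $2\Delta$ such servers $v$.

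Suppose that one of them had $m=\lfloor2M\rfloor+1\le3M$ of these messages. Their other servers form a set $P$ with $t(P)\le1/2$. Conditioning on all remaining messages and using Lemma~\ref{cut} gives $m\le M+m/2$, a contradiction. Therefore $K\le6M^2\Delta+4M\Delta\le10M^2\Delta$.

\end{document}
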